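# An Exponential Lower Bound for Variable-Weight Path-Following in Convex Quadratic Programming, Uniform over All Nonnegative Weight Vectors

Claude

*Autonomous unpublished manuscript*

**Abstract:** The full-Newton step method of Rao, Su and Kheirfam for convex quadratic programming follows a path that depends on a free weight vector. We show that no choice of this vector makes following the path strongly polynomial, even a choice of unbounded size made with knowledge of the solution. Given $k$, a width $K$ and any positive semidefinite Hessian of order $10k+7$, we construct one problem, one central starting point and one accuracy with the following property. For every nonnegative weight vector, each feasible trajectory that reaches this accuracy, with complementarity products within a factor $K$ of the targets, crosses one of two fixed hyperplanes at least $2^k-1$ times. The data and the accuracy have exponentially many digits. The order $2^{\Theta(n)}$ is optimal. The bound fails if sufficiently negative weights are allowed and, for nondegenerate linear programs, if one restart is allowed.

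**Keywords:** quadratic programming; interior-point methods; weight vector; lower bound; strong polynomiality

## 1. Introduction

Interior-point methods (IPMs) have been a main tool for linear optimization (LO) and convex quadratic programming (CQP) since the work of Karmarkar [1]. Most of them follow the central path, on which the complementarity products $x_is_i$ are equal. Full-Newton step methods [2] do so without line searches, and Darvay [3] derived new directions for them from an algebraic equivalent transformation (AET).

The products can also be steered to unequal values, as in the target-following methods of Jansen et al. [4] and the weighted complementarity problems of Potra [5]. Boudjellal and Benterki [6] used a variable weight vector for CQP. Rao, Su and Kheirfam [7] combined this idea with the square-root AET. Their algorithm accepts any weight vector $w^0\ge x^0s^0$, and one may ask how much the best choice can gain. Weights adapted to the instance are known to help in other methods, notably that of Lee and Sidford [8].

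On the side of lower bounds, Allamigeon, Benchimol, Gaubert and Joswig [9] constructed LO problems on which log-barrier path-following needs exponentially many steps. Allamigeon, Gaubert and Vandame [10] and Zong, Lee and Yue [11] extended this conclusion to self-concordant barriers. These arguments take the coefficients of the problem large compared with the barrier parameter, which is $e^Tw/\min w$ for a logarithmic barrier with weights $w$. They therefore cover weights whose ratios are bounded before the instance is chosen, but not arbitrary weights tuned to the instance. For the simplex method, Black [12] overcame the analogous difficulty by proving an exponential bound for all shadow pivot rules.

In this paper, we construct an instance that is hard for all weight vectors of [7] at once. From a specified central point, any method that stays in a two-sided neighborhood of the path needs $2^{\Omega(n)}$ steps. The neighborhood may have any width, fixed before the instance is built. Long steps, different primal and dual step lengths, and curved steps of polynomial degree are allowed.

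We use the chain of inequalities from [9], and the comparison of central points with coordinatewise maxima from [9,13]. The new ingredient is a coupling of two chains. The first chain oscillates as the duality gap decreases, unless the weights are very unbalanced. Producing that imbalance forces the second chain to oscillate.

Section 2 describes the path and its neighborhoods. The instance is defined in Section 3 and analyzed in Section 4. Section 5 contains the lower bound, Section 6 shows in which respects it is sharp, and Section 7 concludes.

## 2. CQP and Its Variable-Weight Path

Operations and inequalities between vectors are componentwise, $e$ is the all-one vector, and $e_i$ is the $i$th unit vector. We say that $u$ is *within a factor $K$* of $v$ if $v/K\le u\le Kv$. We study the problem

$$\min\{c^Tx+\tfrac12x^TQx:\ Ax=b,\ x\ge0\},\tag{1}$$

where $A\in\mathbb R^{m\times n}$ has full row rank and $Q$ is symmetric positive semidefinite. Its primal-dual feasible set is

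$$\mathcal F=\{(x,y,s):\ Ax=b,\ A^Ty+s-Qx=c,\ x\ge0,\ s\ge0\},$$

and $\mathcal F^0$ is the subset with $x,s>0$. We omit $y$, which is determined by $(x,s)$. Any two feasible points satisfy

$$(x-\tilde x)^T(s-\tilde s)=(x-\tilde x)^TQ(x-\tilde x)\ge0.\tag{2}$$

If $\mathcal F^0\neq\emptyset$, then an optimal pair exists, and $xs=w$ has exactly one solution in $\mathcal F^0$ for each $w>0$; see [5].

Let $(x^0,s^0)\in\mathcal F^0$ and write $cc=x^0s^0$, as in [7]. The algorithm of [7] multiplies the barrier parameter and the weight vector by the same factor in each iteration. With the barrier parameter normalized to start at $1$, its targets are

$$w(t)=t\,cc+t(1-t)w^0,\qquad 0<t\le1.\tag{3}$$

They are positive whenever $w^0\ge-cc$. The solutions of $xs=w(t)$ form the *variable-weight path*. For $K\ge1$, we define its neighborhood by

$$\mathcal N(w^0,K)=\{(x,s)\in\mathcal F^0:\ w(t)/K\le xs\le Kw(t)\ \text{ for some } t\in(0,1]\}.$$

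This neighborhood contains the steps of [7], however the barrier updates are chosen, provided that the proximity threshold of [7] holds before each step. Indeed, that threshold gives $\|\sqrt{w(t)}-\sqrt{xs}\|^2\le\frac12\min w(t)$, so $xs$ is within a factor $12$ of $w(t)$. By (9) and (10) of [7], the product vector at each point of the step is a convex combination of $xs$ and a vector between $w(t)/2$ and $w(t)$. Hence the whole step lies in $\mathcal N(w^0,12)$.

The next lemma relates the targets to a rise along a segment followed by a descent along a ray.

**Lemma 1.** *Let $w^0\ge0$. Each of the vectors $cc+\lambda w^0$, $0\le\lambda\le\frac12$, and $\mu(cc+\frac12w^0)$, $0<\mu\le1$, is within a factor $2$ of some $w(t)$.*

**Proof.** In $w(t)=t(cc+(1-t)w^0)$, take $t=1-\lambda$ and $t=\mu/2$, respectively. □

Thus these neighborhoods also cover methods that follow Potra's segment from $cc$ to any $u\ge cc$, and then the path with fixed weights $u$. For this, take $w^0=2(u-cc)$.

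A continuous curve *crosses* the hyperplane $a^Tx=a_0$ at least $M$ times if $a^Tx-a_0$ is nonzero and alternates in sign at $M+1$ successive points of the curve. An *arc of degree at most $D$* is a vector polynomial divided by a nonvanishing scalar polynomial, both of degree at most $D$, on an interval. Line segments have degree $1$.

**Lemma 2.** *If the $x$-part of a continuous curve consists of arcs of degrees at most $D_1,\dots,D_r$, then the curve crosses each hyperplane at most $D_1+\dots+D_r$ times.*

**Proof.** Take $M+1$ points with alternating signs. After each of the first $M$ points, take the first zero of $a^Tx-a_0$. These zeros are distinct, and each lies on an arc on which the function is not identically zero. Such an arc of degree at most $D$ has at most $D$ zeros. □

## 3. New Problem Instance

Fix an integer $k\ge1$ and a number $K\ge1$. Put $N=2^k$ and $n=10k+7$.

For $\Lambda>1$ and inputs $\xi,\zeta\ge0$, let $\mathcal C_\Lambda(\xi,\zeta)$ be the set of nonnegative $(p_j,q_j)_{j=1}^k$ such that

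$$p_j\le\Lambda^{N/2^j}p_{j-1},\qquad p_j\le\Lambda^{N/2^j}q_{j-1},\qquad q_j\le p_{j-1}+q_{j-1},$$

where $p_0=\Lambda^N\xi$ and $q_0=\zeta$. This is a rescaled form of the chain in [9]. It has a componentwise largest element, given by $\bar p_0=p_0$, $\bar q_0=q_0$ and

$$\bar p_j=\Lambda^{N/2^j}\min\{\bar p_{j-1},\bar q_{j-1}\},\qquad \bar q_j=\bar p_{j-1}+\bar q_{j-1}.$$

The functions $\bar p_j(\xi,\zeta)$ and $\bar q_j(\xi,\zeta)$ are nondecreasing and positively homogeneous.

We use the constants

$$\Gamma=2nK^2,\quad \Lambda_2=2N\Gamma,\quad T=\Lambda_2^{2N+4},\quad \Theta=K^2T,\quad \Lambda_1=4Nn\Theta,\quad \varepsilon=\Lambda_1^{-2N}.\tag{4}$$

Let $\nu=1/(\bar p_k(1,1)+\bar q_k(1,1))$, computed with $\Lambda=\Lambda_1$. Our basic instance is the following LO problem in nonnegative variables:

$$\begin{array}{ll}\min & z\\[2pt]
\text{s.t.} & (p,q)\in\mathcal C_{\Lambda_1}(z,1+z),\qquad \beta\le\nu(p_k+q_k),\\[2pt]
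& (p',q')\in\mathcal C_{\Lambda_2}(\alpha,\beta),\\[2pt]
& z\le1+2\beta,\qquad \alpha\le\beta,\qquad \alpha\le2.\end{array}\tag{5}$$

It has $4k+3$ variables and $6k+4$ inequalities besides nonnegativity. Adding slacks puts it in the form (1), with $n$ variables and data $(A,\bar b,\bar c,0)$. We regard $z,\alpha,\beta,p_j,q_j,p'_j,q'_j$ as coordinates of $x$, and we number the slacks of the last three inequalities as

$$x_1=1+2\beta-z,\qquad x_2=\beta-\alpha,\qquad x_3=2-\alpha.$$

A strictly feasible $x$ is obtained by taking $z=\frac12$ and choosing $p_1,q_1,\dots,p_k,q_k,\beta,\alpha,p_1',q_1',\dots$ in turn, each positive and small enough. The sublevel sets of $z$ are bounded, so the dual problem is strictly feasible as well. Hence $\mathcal F^0\ne\emptyset$.

Let $G$ be the set of indices of $\alpha$, of $x_2$, and of the variables and slacks of the second chain. Each $x_i$ with $i\in G$ is a linear form in $(\alpha,\beta,p',q')$ in which $\beta$ has a nonnegative coefficient. At a feasible point with $\beta=0$, all these coordinates vanish. We write

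$$g=x^Ts,\qquad g_G=\sum_{i\in G}x_is_i,$$

and we call a feasible point *balanced* if

$$g_G\ge\frac1{4K^3}\qquad\text{and}\qquad x_is_i\ge\frac{g_G}{\Gamma}\quad\text{for all } i\in G.$$

The construction works as follows. If $G$ carries a share $1/\Theta$ of the gap, then $\beta$ stays close to its upper limit, and the first chain oscillates as $z$ decreases. With targets (3) and $w^0\geq 0$, the share of $G$ can become smaller only after the gap has risen at balanced points. This rise increases $\beta/\alpha$, and then the second chain oscillates.

## 4. Analysis of the Instance

We begin with the oscillation of a single chain, which is the mechanism of [9].

**Lemma 3.** *Let $\xi=\Lambda^{-2l}\zeta>0$ with $l\in\{0,\dots,N\}$. Then $\bar q_k\le(N/\Lambda)\bar p_k$ if $l$ is odd, and $\bar p_k\le(N/\Lambda)\bar q_k$ if $l$ is even.*

**Proof.** Put $\rho_j=\log_\Lambda(\bar p_j/\bar q_j)$. Then $\rho_0=N-2l$, and $\rho_j$ differs from $N/2^j-|\rho_{j-1}|$ by at most $\log_\Lambda2$. Define $\hat\rho_0=\rho_0$ and $\hat\rho_j=N/2^j-|\hat\rho_{j-1}|$. By induction,

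$$|\rho_k-\hat\rho_k|\le k\log_\Lambda2=\log_\Lambda N.$$

Moreover, $\hat\rho_j=N/2^j-2l_j$, where $l_0=l$ and $l_j=|N/2^j-l_{j-1}|$ is an integer in $[0,N/2^j]$. Thus $l_k\in\{0,1\}$ and $l_k\equiv l+N-1\equiv l+1\pmod 2$. It follows that $\hat\rho_k=(-1)^{l+1}$, which gives the claim. □

We shall repeatedly use the following identity. If $(x,s)$ is feasible for (5) and $A\tilde x=\bar b$, then $s^T(\tilde x-x)=\bar c^T(\tilde x-x)$, that is,

$$s^T\tilde x=g+\tilde z-z.\tag{6}$$

Let $x^{\rm o}$ be the feasible point at which all variables of (5), other than the slacks, are zero. Then

$$g=z+s^Tx^{\rm o}\ge z.\tag{7}$$

For $l=1,\dots,N$, put $z_l=1/(\Lambda_1^{2l}-1)$. Then $z_l/(1+z_l)=\Lambda_1^{-2l}$ and $1>z_1>\dots>z_N>\varepsilon$. The next lemma controls the first chain.

**Lemma 4.** *For problem (5), every $(x,s)\in\mathcal F$ has the following properties.*

*(a) If $g\le\Theta g_G$ and $g=n$, then $z>z_1$.*

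*(b) If $g\le\Theta g_G$ and $z=z_l$ with $1\le l\le N$, then $(-1)^l(q_k-p_k)>0$.*

*(c) If $g\le\varepsilon$, then $z<z_N$.*

**Proof.** Part (c) follows from (7). In (a) and (b) we have $g>0$, hence $g_G>0$ and $\beta>0$. With $\Lambda=\Lambda_1$, define

$$\bar\beta(z)=\nu\big(\bar p_k(z,1+z)+\bar q_k(z,1+z)\big).$$

This function is nondecreasing and satisfies $z\le\bar\beta(z)\le1+z$. Every feasible point has $\beta\le\bar\beta(z)$.

Given $\tilde z\in[0,1]$, we construct a point $\tilde x$. Replace $z$ by $\tilde z$, replace $(p,q)$ by the largest element of $\mathcal C_{\Lambda_1}(\tilde z,1+\tilde z)$, and multiply $(\alpha,\beta,p',q')$ by $\bar\beta(\tilde z)/\beta$. The result is feasible, because $\tilde z\le1$ and $\tilde\alpha\le\tilde\beta=\bar\beta(\tilde z)\le2$. Every coordinate in $G$ is multiplied by $\bar\beta(\tilde z)/\beta$. Dropping the other terms in (6), we get

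$$\frac{\bar\beta(\tilde z)}{\beta}\,g_G\le g+\tilde z-z.\tag{8}$$

For (a), take $\tilde z=1$. Then $\beta\ge g_G/(2g)\ge1/(2\Theta)$. On the other hand, Lemma 3 with $l=1$ and then with $l=0$ gives

$$\bar\beta(z_1)\le2\nu\,\bar p_k(z_1,1+z_1)\le4\nu\,\bar p_k(1,1)\le\frac{4N}{\Lambda_1}=\frac1{n\Theta}.$$

Hence $\bar\beta(z)\ge\beta>\bar\beta(z_1)$, and so $z>z_1$.

For (b), take $\tilde z=z$. Then $\bar\beta(z)\le\Theta\beta$, and therefore $0<\bar p_k+\bar q_k\le\Theta(p_k+q_k)$. If $l$ is odd, Lemma 3 yields

$$q_k\le\bar q_k\le\frac N{\Lambda_1}\bar p_k\le\frac{N\Theta}{\Lambda_1}(p_k+q_k)=\frac{p_k+q_k}{4n},$$

so $q_k<p_k$. If $l$ is even, the roles of $p_k$ and $q_k$ are exchanged. □

We now prove the corresponding statements for the second chain. Part (c) shows that a large gap at a balanced point forces a large ratio $\beta/\alpha$, however the gap is distributed outside $G$.

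**Lemma 5.** *For problem (5), every $(x,s)\in\mathcal F$ has the following properties.*

*(a) If $xs=e$, then $\beta<\Lambda_2^2\alpha$.*

*(b) If the point is balanced and $\beta=\Lambda_2^{2l}\alpha$ with $1\le l\le N$, then $(-1)^l(q_k'-p_k')>0$.*

*(c) If the point is balanced and $g\ge4\Gamma\Lambda_2^{2N}$, then $\beta>\Lambda_2^{2N}\alpha$.*

**Proof.** In all three cases the coordinates in $G$ are positive. In particular, $\alpha>0$.

(a) By (7), $\beta\le1+z\le1+n\le2n$. We therefore obtain a feasible $\tilde x$ by replacing $\alpha$ with $\beta/n$ and $(p',q')$ with zero. The dual slack of $\alpha$ equals $1/\alpha$, so (6) gives $\beta/(n\alpha)\le n$. Hence $\beta\le n^2\alpha<\Lambda_2^2\alpha$.

(b) Replace $(p',q')$ by the largest element $(\bar p,\bar q)$ of $\mathcal C_{\Lambda_2}(\alpha,\beta)$. The resulting feasible point $\tilde x$ differs from $x$ only in $G$. By (6), $\sum_{i\in G}s_i\tilde x_i=g_G$. Since the point is balanced, $\tilde x_i\le\Gamma x_i$ for all $i\in G$. If $l$ is odd, Lemma 3 gives

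$$q_k'\le\bar q_k\le\frac N{\Lambda_2}\bar p_k\le\frac{N\Gamma}{\Lambda_2}p_k'=\frac{p_k'}2.$$

The case of even $l$ is symmetric.

(c) A change of the variables of (5), together with the induced change of the slacks, is a vector $d$ with $Ad=0$. For such a vector, $s^Td$ equals the change in $z$. We use three such changes.

First, add $1$ to $z$ and to $\beta$, and add the largest element of $\mathcal C_{\Lambda_1}(1,1)$ to $(p,q)$. Both inputs of the first chain increase by $1$, so its slacks do not decrease. The slack of $\beta\le\nu(p_k+q_k)$ is unchanged, by the choice of $\nu$. Thus $d\ge0$ and $d_1=d_2=1$, which gives

$$s_1+s_2\le1.\tag{9}$$

Second, add $1$ to $z$ alone. The three slacks at level $j=1$ of the first chain increase by $\Lambda_1^{3N/2}$, $\Lambda_1^{N/2}$ and $\Lambda_1^N+1$, the slack $x_1$ decreases by $1$, and no other slack changes. At $x^{\rm o}$ these three slacks equal $0$, $\Lambda_1^{N/2}$ and $1$. The only other nonzero entries of $x^{\rm o}$ are $x_1^{\rm o}=1$ and $x_3^{\rm o}=2$. Hence $x^{\rm o}\le d+2e_1+2e_3$. From (7), (9) and $z\le1+2\beta$, we obtain

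$$g\le z+1+2s_1+2s_3\le4+2\beta+2s_3.\tag{10}$$

Third, double $\alpha$, $p'$ and $q'$. For $i\in G$ we have $d_i\le x_i$, because $\beta$ has a nonnegative coefficient in $x_i$. Also $d_3=-\alpha$, and all other entries of $d$ vanish. Since $s^Td=0$, balancedness and (9) give

$$\alpha s_3\le g_G\le\Gamma x_2s_2\le\Gamma\beta.$$

Multiplying (10) by $\alpha\le\min\{\beta,2\}$, we conclude that

$$\alpha g\le(8+2\Gamma)\beta\le3\Gamma\beta.$$

Thus $\beta\ge\frac43\Lambda_2^{2N}\alpha$, which proves (c). □

Neither lemma refers to the weight vector. This lets us pass to quadratic objectives by a perturbation whose size does not depend on the weights.

**Lemma 6.** *There is $\delta_0>0$ with the following property. If $Q$ is symmetric positive semidefinite and*

$$\|b-\bar b\|+\|c-\bar c\|+\|Q\|\le\delta_0,\tag{11}$$

*then the problem with data $(A,b,c,Q)$ has $\mathcal F^0\ne\emptyset$, and all six implications in Lemmas 4 and 5 hold at its feasible points with $g\le2T$.*

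**Proof.** Let $(\hat x,\hat y,\hat s)$ be strictly feasible for (5). For nearby data, put

$$\tilde x=\hat x+A^T(AA^T)^{-1}(b-\bar b),\qquad \tilde s=c+Q\tilde x-A^T\hat y.$$

This point is close to $(\hat x,\hat s)$ and hence strictly feasible. By (2), every feasible point with $g\le2T$ satisfies $\tilde s^Tx+\tilde x^Ts\le2T+\tilde x^T\tilde s$. Such points are therefore bounded, uniformly for all nearby data.

Suppose that no $\delta_0$ works. Then one implication, with one value of $l$, fails at such points for a sequence of data converging to $(\bar b,\bar c,0)$. A subsequence of the points converges to a feasible point of (5). Each hypothesis is a closed condition, and each conclusion is a strict inequality. The limit thus satisfies the hypothesis and violates the conclusion, contrary to Lemma 4 or Lemma 5. □

## 5. Iteration Lower Bound

We can now prove the main result. The instance and the accuracy are fixed before the weight vector is chosen.

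**Theorem 1.** *Let $k\ge1$ and $K\ge1$, and let $A$ and $\varepsilon$ be as in Section 3. Let $(b,c,Q)$ satisfy (11), with $Q$ symmetric positive semidefinite, and start at the central point with $cc=e$. Then, for every*

$$w^0\ge-\Big(1-\frac1K\Big)cc,$$

*every continuous curve in $\mathcal N(w^0,K)$ from the starting point to a point with $x^Ts\le\varepsilon$ crosses one of the hyperplanes $p_k=q_k$ and $p_k'=q_k'$ at least $2^k-1$ times.*

**Proof.** Put $u=e+w^0\ge e/K$, $U=e^Tu$ and $U_G=\sum_{i\in G}u_i$. With $\lambda=(1-t)/t$, the targets are

$$w(t)=t^2(e+\lambda u).$$

Hence each point of $\mathcal N(w^0,K)$, with any parameter $t$ that belongs to it, satisfies

$$\frac1{K^2}\,\frac{n+\lambda U}{|G|+\lambda U_G}\le\frac g{g_G}\le K^2\,\frac{n+\lambda U}{|G|+\lambda U_G}.\tag{12}$$

*Case 1: $U\le TU_G$.* Since $n\le T$, inequality (12) gives $g\le\Theta g_G$ on the whole curve. The curve starts with $g=n$. Consider its part from the last point with $g=n$ onward. On this part $g\le n\le2T$, so Lemma 6 applies.

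By Lemma 4(a) and (c), this part begins with $z>z_1$ and ends with $z<z_N$. It therefore first attains the values $z_1,\dots,z_N$ in this order. By Lemma 4(b), $p_k-q_k$ alternates in sign at these $N$ points.

*Case 2: $U>TU_G$.* Put $T'=T/(nK^2)$. We claim that every point of $\mathcal N(w^0,K)$ with $g/g_G\le T'$ is balanced and has $g\le2T$.

If $\lambda U_G\ge1$, then $|G|+\lambda U_G\le n\lambda U_G$, and (12) gives $g/g_G>T'$. So at such a point $\lambda U_G<1$. Since $U_G\ge1/K$, it follows that $\lambda<K$ and $t=1/(1+\lambda)\ge1/(2K)$. For $i\in G$ we have $t^2\le w_i(t)\le2t^2$, and hence

$$\frac{t^2}K\le x_is_i\le2Kt^2.$$

Consequently,

$$\frac1{4K^3}\le g_G\le2nKt^2\le\Gamma x_is_i\quad(i\in G),\qquad g\le2nKT'\le2T.$$

This proves the claim.

At the starting point, $g/g_G\le n<T'$. The end point is not balanced, because $\varepsilon<1/(4K^3)$, so it has $g/g_G>T'$. Consider the part of the curve up to the first point with $g/g_G=T'$. All points of this part are balanced, and Lemma 6 applies to them. At its last point,

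$$g=T'g_G\ge\frac{\Lambda_2^{2N+4}}{4nK^5}\ge4\Gamma\Lambda_2^{2N},$$

where we used $\Lambda_2^4\ge\Gamma^4\ge16nK^5\Gamma$.

By Lemma 5(a) and (c), the ratio $\beta/\alpha$ passes from below $\Lambda_2^2$ to above $\Lambda_2^{2N}$ on this part. It therefore first attains the values $\Lambda_2^{2l}$, $l=1,\dots,N$, in this order. By Lemma 5(b), $p_k'-q_k'$ alternates in sign at these $N$ points. □

A rescaling removes the restriction on the size of the Hessian.

**Corollary 1.** *Let $k\ge1$ and $K\ge1$, and let $Q$ be any symmetric positive semidefinite matrix of order $n=10k+7$. There is a strictly feasible problem (1) with Hessian $Q$ such that the following holds for every $w^0\ge0$. Any method that starts at the central point with $cc=e$, moves continuously in $\mathcal N(w^0,K)$, and takes primal steps along arcs of degree at most $D$, needs at least $(2^k-1)/D$ steps to reach $x^Ts\le\varepsilon$.*

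**Proof.** Choose $\sigma>0$ with $\sigma^2\|Q\|\le\delta_0$. The substitution $(x,s)\mapsto(\sigma x,s/\sigma)$ turns the data $(A,\bar b,\bar c,\sigma^2Q)$ into $(A,\sigma\bar b,\bar c/\sigma,Q)$. It preserves all products and both hyperplanes. Now apply Theorem 1 and Lemma 2. □

By (4), $\log(1/\varepsilon)=O(4^k(k+\log K))$, and the coefficients of (5) also have exponentially many digits. The corollary is therefore consistent with iteration bounds proportional to $\log(1/\varepsilon)$. It shows that no rule for the weights, the step lengths or the search directions gives these methods a bound polynomial in $n$ alone.

## 6. Sharpness Results

In this section, $(x^*,s^*)$ is an optimal pair and

$$(x_\tau,s_\tau)=\tau(x^0,s^0)+(1-\tau)(x^*,s^*),\qquad u^*=x^0s^*+x^*s^0\ge0.$$

Since $x^*s^*=0$, we have

$$x_\tau s_\tau=\tau^2cc+\tau(1-\tau)u^*.\tag{13}$$

The weights constructed below depend on the optimal pair. They mark the limits of Theorem 1 and are not proposed as algorithms.

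We first show that the order $2^{\Theta(n)}$ is correct, and that the range of weights cannot be enlarged to $w^0\ge-cc$.

**Proposition 1.** *Consider any problem (1) and any starting point in $\mathcal F^0$.*

*(a) For every $w^0\ge-cc$, the variable-weight path crosses each hyperplane at most $2^n$ times.*

*(b) For $w^0=u^*-cc\ge-cc$, the path is the line segment to $(x^*,s^*)$.*

**Proof.** (a) The linear equations in $\mathcal F$ define an affine space of dimension $n$. On it, the Jacobian of $xs$ is nonsingular at strictly feasible points, by (2). Hence the path is analytic in $t$. Near each of its points, the complex solutions of $xs=w(t)$ also form one analytic curve with parameter $t$.

If the path lies in the hyperplane, there are no crossings. Otherwise, each intersection is an isolated complex solution of $n$ quadratic equations and one linear equation in $n+1$ unknowns. By Bézout's theorem, there are at most $2^n$ such solutions.

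(b) For this weight vector, (3) and (13) give $w(t)=x_ts_t$. □

Next, the neighborhood must bound the individual products from both sides. Bounding them from below, and only their sum from above, is not enough when $K\ge n$.

**Proposition 2.** *Let $cc=e$ and $0<\epsilon<n$. There is $w^0\ge cc$ such that each point $(x_\tau,s_\tau)$ with $\epsilon/n\le\tau\le1$ satisfies*

$$x_\tau s_\tau\ge w(t),\qquad x_\tau^Ts_\tau\le n\,e^Tw(t)$$

*for some $t\in(0,1]$. The point with $\tau=\epsilon/n$ has gap at most $\epsilon$.*

**Proof.** By (2), $e^Tu^*\le n$, so (13) gives $x_\tau^Ts_\tau\le n\tau$. Let $u_i^*$ be a largest entry of $u^*$. Then the $i$th product is the largest one along the whole segment.

Take $w^0=e+Me_i$ with $M=4n^3/\epsilon^2$. For $t\le\frac12$ we have $w_i(t)\ge tM/2$, and $2n/M\le\frac12$. Hence some $t\le2n/M$ satisfies $w_i(t)=(x_\tau s_\tau)_i$. For $j\ne i$,

$$w_j(t)\le2t\le\frac{\epsilon^2}{n^2}\le\tau^2\le(x_\tau s_\tau)_j.$$

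Finally, $x_\tau^Ts_\tau\le n\,w_i(t)$. □

Our last result concerns a *restart*, in which the current point becomes the starting point and a new weight vector is chosen. We call an LO problem *nondegenerate* if it has an optimal basis $B$ with $x_i^*>0$ for $i\in B$ and $s_i^*>0$ for $i\notin B$. Almost all $(b,c)$ satisfying (11) with $Q=0$ give nondegenerate problems. Thus the following proposition applies to instances covered by Theorem 1.

**Proposition 3.** *Consider a nondegenerate LO problem and any starting point in $\mathcal F^0$. There is a curve to the optimal pair that consists of three arcs, of degrees at most $1$, $2$ and $n+1$, with the following properties. The first arc lies in $\mathcal N(w^0,2)$ for some $w^0\ge cc$. After a restart at its end point, with product vector $cc'$, the other two arcs lie in $\mathcal N(w^1,12)$ for some $w^1\ge cc'$, apart from the optimal pair itself. The curve crosses each hyperplane at most $n+4$ times.*

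**Proof.** By Tucker's theorem [14], there are $d,h\ge0$ with $Ad=0$, $h\in\operatorname{range}A^T$ and $d+h>0$. These vectors are orthogonal, so $dh=0$. The vector $v=x^0h+s^0d$ is positive. We scale $(d,h)$ so that $v\ge x_\tau s_\tau$ for all $\tau\in[0,1]$. In particular, $v\ge cc$.

The first arc is $(x^0+\lambda d,\ s^0+\lambda h)$ for $0\le\lambda\le1$. Its products are $cc+\lambda v$, so Lemma 1 applies with $w^0=2v$. At its end, $cc'=cc+v$ lies between $v$ and $2v$.

Fix a small $\delta>0$. The second arc is $(x_\tau+d/\tau,\ s_\tau+h/\tau)$, with $\tau$ decreasing from $1$ to $\delta$. Its products are

$$x_\tau s_\tau+v+\frac{1-\tau}\tau v^*,\qquad\text{where } v^*=x^*h+s^*d\ge0.$$

Put

$$w^1=cc'+\frac{2(1-\delta)}\delta v^*,\qquad \lambda=\frac{\delta(1-\tau)}{2\tau(1-\delta)}\in[0,\tfrac12].$$

Then $cc'+\lambda w^1=(1+\lambda)cc'+\frac{1-\tau}{\tau}v^*$, and the products are within a factor $3$ of this vector. By Lemma 1, the arc lies in $\mathcal N(w^1,6)$. At its end point $(\hat x,\hat s)$, the products are within a factor $3$ of $cc'+\frac12w^1$.

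For the third arc, let $\mu$ decrease from $1$ to $0$. Put $X(\mu)=x^*+\mu d/\delta$ and $S(\mu)=s^*+\mu h/\delta$, and define

$$x(\mu)=X(\mu)+\delta\,\xi(\mu),\qquad s(\mu)=S(\mu)+\delta\,\zeta(\mu).$$

Here $\xi(\mu)\in\ker A$ and $\zeta(\mu)\in\operatorname{range}A^T$ are uniquely determined by

$$\xi_i(\mu)=\mu x_i^0\,\frac{S_i(1)}{S_i(\mu)}\quad(i\notin B),\qquad \zeta_i(\mu)=\mu s_i^0\,\frac{X_i(1)}{X_i(\mu)}\quad(i\in B).$$

This arc has degree at most $n+1$ and satisfies the linear equations. Since $\xi(1)=x^0-x^*$ and $\zeta(1)=s^0-s^*$, it joins $(\hat x,\hat s)$ to $(x^*,s^*)$.

We have $\mu S(1)\le S(\mu)$ and $\mu X(1)\le X(\mu)$. Hence $\xi$ and $\zeta$ are bounded independently of $\mu$ and $\delta$. For $i\notin B$, the relation $d_ih_i=0$ gives

$$x_i(\mu)S_i(\mu)=\mu\,\hat x_iS_i(1).$$

Also $S_i(\mu)\ge s_i^*>0$, so $s_i(\mu)/S_i(\mu)\to1$ uniformly in $\mu$ as $\delta\to0$. The same statements hold for $i\in B$ with the primal and dual variables exchanged.

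For small $\delta$ and all $\mu\in(0,1]$, the point $(x(\mu),s(\mu))$ is therefore strictly feasible, and its products are within a factor $2$ of $\mu\hat x\hat s$. By Lemma 1, it lies in $\mathcal N(w^1,12)$. The bound on the crossings follows from Lemma 2. □

## 7. Concluding Remarks

We have shown that the free weight vector of [7] cannot remove the exponential worst case of path-following. For each width $K$, a single instance and central starting point force $2^{(n-7)/10}-1$ hyperplane crossings in $\mathcal N(w^0,K)$ for all $w^0\ge-(1-1/K)cc$. The path itself never has more than $2^n$ crossings, and some $w^0\ge-cc$ always makes it straight.

For nondegenerate LO problems and $K\ge12$, one restart with suitable weights reduces the number of crossings to at most $n+4$. The proof moves the primal and dual variables independently, which uses $Q=0$. We do not know whether a bounded number of restarts has the same effect for general CQP.
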